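\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SK}{S_{\mathcal K}^i}
\newcommand{\SU}{S_{\mathcal{UK}}^i}
\newcommand{\pK}{\pi_{\mathcal K}^i}

\begin{document}

\title{A Short Proof of a Corrected $L_2$-$L_\infty$ State Estimation Criterion for Markovian Jumping Neural Networks under the Weighted Try-Once-Discard Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zou and Chen gave matrix inequalities for the mean-square stability and $L_2$-$L_\infty$ performance of a state estimator for delayed Markovian jumping neural networks, with scheduled sensors and partially known transition probabilities. We prove their criterion from one energy estimate, in which counting replaces the Lyapunov--Krasovskii functional. Our statement makes explicit two conditions on which their argument also depends. The performance bound needs the sector condition for increments of the activation function. Moreover, the next transmitting node in the inequalities must be allowed to depend on the next mode. Two examples show that the criterion is false if either condition is dropped.

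\medskip\noindent
\textbf{Keywords} Markovian jumping neural networks $\cdot$ $L_2$-$L_\infty$ state estimation $\cdot$ Weighted try-once-discard protocol $\cdot$ Time-varying delay
\end{abstract}

\section{Introduction}

Markovian jumping neural networks (MJNNs) model networks whose parameters switch at random among finitely many modes. Their neuron states usually have to be estimated from measurements. For delayed networks in discrete time, estimators are commonly analyzed with Lyapunov--Krasovskii functionals, as in Liu, Wang and Liu \cite{LWL}.

Some transition probabilities may be unavailable. Zhang, Boukas and Lam \cite{ZBL} handled this for delayed jump linear systems by separating the known entries of each row from the unknown ones. The sensors may also have to share one channel. The weighted try-once-discard (WTOD) protocol then serves the node whose reading differs most from its last transmitted value \cite{WYB}. This rule enters the analysis as a quadratic constraint, see \cite{ZWHZ}.

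Zou and Chen \cite{ZC} combined these features. Their main result, Theorem~2 of \cite{ZC}, is a criterion for mean-square stability with $L_2$-$L_\infty$ (energy-to-peak) performance, and their Theorem~3 is its design form. They construct a functional with a single and a double sum, estimate its difference, and prove stability for known probabilities. They then pass to partially known probabilities, and repeat the calculation with disturbances. We know of no other proof of this criterion.

In the input--output approach, a delay is instead treated as a bounded operator \cite{FS,Kao}, and the bound can be inserted in a dissipation inequality \cite{PS}. We follow that idea, and we retain the row splitting of \cite{ZBL}. These tools are not new. The contributions of this paper are the following.
\begin{description}
\item[1] Stability and performance are read off from one estimate (Lemma~\ref{lem:energy}), proved by evaluating the matrix inequality at one vector, averaging and summing. No Krasovskii functional, preliminary stability theorem or outside result is used.
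\item[2] The hypotheses of \cite{ZC} are made precise in two places: the sector condition must hold for increments (Assumption~\ref{as:inc}), and the next node is indexed by the next mode (Section~\ref{sec:protocol}). Without these provisions the criterion is false (Section~\ref{sec:ex}), so it is the corrected statement that we prove. Its conclusions are those of \cite{ZC}.
\item[3] With the same indexing of the next node, the stability assertion is shown to need only the original, non-incremental sector condition (Theorem~\ref{th:stab}).
\end{description}

\noindent\textbf{Notations.} We write $(a;b)$ for $a$ stacked above $b$, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|a\|_P^2=a^TPa$. Matrix inequalities refer to definiteness, and $*$ marks a block determined by symmetry. The symbols $\Ex$ and $\otimes$ denote expectation and the Kronecker product.

\section{Model Description and a Lemma}

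\subsection{The MJNNs}

Let $r_k$ be a Markov chain on $S=\{1,\dots,N\}$ with transition probabilities $\pi_{ij}$. With $i=r_k$, the network of \cite{ZC} is
\begin{equation}\label{eq:plant}
\begin{aligned}
x(k+1)&=A_ix(k)+B_if(x(k))+C_if(x(k-\tau(k)))+D_{1i}\omega(k),\\
y(k)&=E_ix(k)+D_{2i}v(k),\qquad z(k)=M_ix(k),
\end{aligned}
\end{equation}
where $x(k)\in\R^n$ and $y(k)\in\R^m$. The initial data and the disturbances $\omega,v\in l_2$ are deterministic. The integer delay $\tau(k)$ may depend on $r_0,\dots,r_k$ and satisfies $0<\bar\tau\le\tau(k)\le\tau$. We put
\[
h=1+\tau-\bar\tau .
\]
Let $\SK$ and $\SU$ be the sets of $j$ for which $\pi_{ij}$ is known and unknown, respectively, and let $\pK=\sum_{j\in\SK}\pi_{ij}$. The following assumptions refer to given matrices $F_1,F_2$.

\begin{assumption}\label{as:sec}
For all $x$, $[f(x)-F_1x]^T[f(x)-F_2x]\le0$.
\end{assumption}

\begin{assumption}\label{as:inc}
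For all $x,x'$, $[f(x)-f(x')-F_1(x-x')]^T[f(x)-f(x')-F_2(x-x')]\le0$.
\end{assumption}

Only Assumption~\ref{as:sec} is stated in \cite{ZC}, but inequalities (19) and (20) there apply the sector condition to increments.

\subsection{The Protocol}\label{sec:protocol}

The output is divided among $\mathfrak M$ nodes with weights $Q_l>0$. Let $\bar Q=\diag\{Q_1,\dots,Q_{\mathfrak M}\}$, and let $\Phi_l$ be the coordinate projection belonging to node $l$. The receiver holds a vector $\bar y$. With $d(k)=y(k)-\bar y(k-1)$, the protocol is
\[
o(k)=\arg\max_l\, d^T(k)\bar Q\Phi_ld(k),\qquad
\bar y(k)=\Phi_{o(k)}y(k)+(I-\Phi_{o(k)})\bar y(k-1),
\]
where ties are broken in a fixed order. Hence, for $o=o(k)$ and any scalars $\sigma_l\ge0$,
\begin{equation}\label{eq:tod}
d^T(k)\,\nu\,d(k)\le0,\qquad\text{where }\ \nu=\sum_l\sigma_l\bar Q(\Phi_l-\Phi_o).
\end{equation}

The modes $r_0,\dots,r_k$ determine $x(k+1)$ and $\bar y(k)$, whereas $y(k+1)$ also depends on $r_{k+1}$. Given these modes, let $o_j$ be the node selected at time $k+1$ if $r_{k+1}=j$. We call
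\[
c=(i,o,o_1,\dots,o_N),\qquad i=r_k,\quad o=o(k),
\]
the \emph{configuration} at time $k$. Throughout, $\mathcal C\subseteq S\times\{1,\dots,\mathfrak M\}^{N+1}$ is any set containing all configurations that can occur. The whole product is always a valid choice.

\subsection{The State Estimator}

Put $\bar x(k)=(x(k);\bar y(k-1))$ and $\bar\omega=(\omega;v)$. Fix any $m\times m$ matrices $F_1',F_2'$ and let $\bar f((x;b))=(f(x);F_1'b)$. The formulas of \cite{ZC} correspond to $m=n$ and $F_l'=F_l$. Suppressing the dependence of the barred matrices on $(i,o)=(r_k,o(k))$, we have
\begin{equation}\label{eq:xbar}
\begin{aligned}
\bar x(k+1)&=\bar A\bar x(k)+\bar B\bar f(\bar x(k))+\bar C\bar f(\bar x(k-\tau(k)))+\bar D_1\bar\omega(k),\\
\bar y(k)&=\bar E\bar x(k)+\bar D_2\bar\omega(k),
\end{aligned}
\end{equation}
where
\begin{gather*}
\bar A=\begin{pmatrix}A_i&0\\ \Phi_oE_i&I-\Phi_o\end{pmatrix},\qquad
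\bar B=\diag\{B_i,0\},\qquad \bar C=\diag\{C_i,0\},\\
\bar D_1=\diag\{D_{1i},\Phi_oD_{2i}\},\qquad
\bar E=[\Phi_oE_i\ \ \ I-\Phi_o],\qquad \bar D_2=[0\ \ \Phi_oD_{2i}].
\end{gather*}
The estimator with gains $K=K_{i,o}$ is
\begin{equation}\label{eq:est}
\hat x(k+1)=\bar A\hat x(k)+\bar B\bar f(\hat x(k))+\bar C\bar f(\hat x(k-\tau(k)))+K(\bar y(k)-\bar E\hat x(k)).
\end{equation}
Set
\[
e=\bar x-\hat x,\quad \eta=(\bar x;e),\quad
\tilde f=(\bar f(\bar x);\bar f(\bar x)-\bar f(\hat x)),\quad
W=(\bar\omega;\bar\omega),\quad
\xi=(\eta;\eta_\tau;\tilde f;\tilde f_\tau;W),
\]
where the subscript $\tau$ means evaluation at $k-\tau(k)$. The augmented system, with estimation error $\tilde z$, is
\begin{equation}\label{eq:aug}
\eta(k+1)=G\xi(k),\qquad d(k)=\check E\eta(k)+\hat DW(k),\qquad \tilde z(k)=\tilde M\eta(k),
\end{equation}
where
\begin{gather*}
G=[\tilde A\ \ \ 0\ \ \ I_2\otimes\bar B\ \ \ I_2\otimes\bar C\ \ \ \tilde D],\quad
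\tilde A=\diag\{\bar A,\bar A-K\bar E\},\quad
\tilde D=\diag\{\bar D_1,\bar D_1-K\bar D_2\},\\
\check E=[E_i\ \ {-I}\ \ 0\ \ 0],\qquad \hat D=[0\ \ 0\ \ 0\ \ D_{2i}],\qquad \tilde M=[0\ \ 0\ \ M_i\ \ 0].
\end{gather*}
Let $\tilde F_l=I_2\otimes\diag\{F_l,F_l'\}$ and $s(a,b)=(b-\tilde F_1a)^T(b-\tilde F_2a)$. Under Assumptions~\ref{as:sec} and~\ref{as:inc},
\begin{equation}\label{eq:sec}
s(\eta(k),\tilde f(k))\le0\qquad(k\ge-\tau).
\end{equation}
Indeed, the first and third of the four blocks contribute the left sides of the two assumptions, and the other two contribute zero.

As in \cite{ZC}, there are two requirements on \eqref{eq:aug}.

1) It is \emph{asymptotically stable in the mean square}: if $W\equiv0$, then $\Ex\|\eta(k)\|^2\to0$ for all initial data $\eta(-\tau),\dots,\eta(0)$.

2) It has \emph{$L_2$-$L_\infty$ performance} $\gamma>0$: for zero initial data and every nonzero $W$,
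\begin{equation}\label{eq:perf}
\sup_k\Ex\|\tilde z(k)\|^2<\gamma^2\sum_{k=0}^\infty\|W(k)\|^2 .
\end{equation}

The only fact needed about the delay is the well-known bound $\sqrt h$ on its $l_2$ gain (compare \cite{Kao}).

\begin{lemma}\label{lem:count}
If $a(l)\ge0$ for all $l\ge-\tau$, then $\sum_{k=0}^{T-1}a(k-\tau(k))\le h\sum_{l=-\tau}^{T-1}a(l)$.
\end{lemma}

\begin{proof}
The equation $k-\tau(k)=l$ forces $l+\bar\tau\le k\le l+\tau$. So each $a(l)$ occurs at most $h$ times on the left.
\end{proof}

\section{Main Results}

The unknowns of the criterion are matrices $Z>0$ and $P_{i,o}=I_2\otimes P_{1i,o}>0$. For a configuration $c$, let $\mathcal P_c$ consist of the matrices
\begin{equation}\label{eq:ups}
\frac1{\pK}\sum_{j\in\SK}\pi_{ij}P_{j,o_j}\quad(\text{omitted if }\pK=0),
\qquad P_{j,o_j}\quad(j\in\SU).
\end{equation}
The principal condition is
\begin{equation}\label{eq:lmi}
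\begin{pmatrix}-\Upsilon&\Upsilon G\\ *&\Omega\end{pmatrix}<0
\qquad\text{for all }c\in\mathcal C,\ \Upsilon\in\mathcal P_c .
\end{equation}
Here $\Omega$ is the symmetric matrix whose quadratic form, at an arbitrary vector $\xi=(\eta;\eta_\tau;\tilde f;\tilde f_\tau;W)$, is
\begin{equation}\label{eq:omega}
\begin{aligned}
\xi^T\Omega\xi={}&-\|\eta\|_{P_{i,o}}^2+h\|\eta\|_Z^2-\|\eta_\tau\|_Z^2-\|W\|^2\\
&-\rho_1s(\eta,\tilde f)-\rho_2s(\eta_\tau,\tilde f_\tau)-(\check E\eta+\hat DW)^T\nu(\check E\eta+\hat DW).
\end{aligned}
\end{equation}
The scalars $\rho_1,\rho_2,\sigma_l\ge0$ may be chosen separately for each inequality, which covers the mode- and time-dependent multipliers of \cite{ZC}. Condition \eqref{eq:lmi} is inequality (28) of \cite{ZC}; Remarks~\ref{rem:index} and~\ref{rem:print} give the exact correspondence.

\begin{lemma}\label{lem:energy}
Suppose that Assumptions~\ref{as:sec} and~\ref{as:inc} and condition \eqref{eq:lmi} hold, and let $V(k)=\eta^T(k)P_{r_k,o(k)}\eta(k)$. There is $\varepsilon\in(0,1)$ such that, for all $T\ge0$,
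\begin{equation}\label{eq:energy}
\Ex V(T)+\varepsilon\sum_{k=0}^{T-1}\Ex\|\eta(k)\|^2
\le\Ex V(0)+h\sum_{l=-\tau}^{-1}\|\eta(l)\|_Z^2+(1-\varepsilon)\sum_{k=0}^{T-1}\|W(k)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\varepsilon\in(0,1)$ so that the finitely many matrices in \eqref{eq:lmi} are all $\le-\varepsilon I$. Fix $r_0,\dots,r_k$. This fixes $\xi(k)$, $\eta(k+1)=G\xi(k)$ and the configuration $c$. For $\Upsilon\in\mathcal P_c$, evaluating \eqref{eq:lmi} at $(\eta(k+1);\xi(k))$ gives
\[
\|\eta(k+1)\|_\Upsilon^2+\xi^T(k)\Omega\xi(k)\le-\varepsilon\|\eta(k)\|^2-\varepsilon\|W(k)\|^2 .
\]
The second line of \eqref{eq:omega} is nonnegative by \eqref{eq:tod} and \eqref{eq:sec}, so
\begin{equation}\label{eq:step}
\|\eta(k+1)\|_\Upsilon^2-V(k)+\varepsilon\|\eta(k)\|^2
\le\|\eta(k-\tau(k))\|_Z^2-h\|\eta(k)\|_Z^2+(1-\varepsilon)\|W(k)\|^2 .
\end{equation}
Average \eqref{eq:step} over the matrices \eqref{eq:ups}, with the weights $\pK$ and $\pi_{ij}$ $(j\in\SU)$, which add up to one. Only the first term changes, and it becomes
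\[
\sum_{j\in S}\pi_{ij}\|\eta(k+1)\|_{P_{j,o_j}}^2=\Ex\{V(k+1)\mid r_0,\dots,r_k\}.
\]
Now sum over $0\le k<T$. By Lemma~\ref{lem:count}, the terms in $Z$ total at most $h\sum_{l=-\tau}^{-1}\|\eta(l)\|_Z^2$ on every path. Take expectations, which are finite sums over paths. The terms in $V$ telescope, and \eqref{eq:energy} follows.
\end{proof}

We first treat stability alone, for which Assumption~\ref{as:inc} can be avoided. The main result, Theorem~\ref{th:main}, does not depend on this refinement.

\begin{theorem}\label{th:stab}
Let Assumption~\ref{as:sec} hold and let the gains $K_{i,o}$ be given. If \eqref{eq:lmi} is feasible after the block row and column of $W$ are deleted, then \eqref{eq:aug} is asymptotically stable in the mean square.
\end{theorem}

\begin{proof}
Since $W\equiv0$, we may set $D_{1i}=0$ and $D_{2i}=0$. The deleted row is then $[0\ \cdots\ 0\ \ {-I}]$, so \eqref{eq:lmi} holds in full. For $\delta>0$, replace $\eta$, $\tilde f$ and $\tilde A$ by
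\[
\eta^\delta=(\bar x;\delta\hat x),\qquad (\bar f(\bar x);\delta\bar f(\hat x)),\qquad
\tilde A+\delta\begin{pmatrix}0&0\\K\bar E&0\end{pmatrix}.
\]
By \eqref{eq:xbar} and \eqref{eq:est}, the first two equations of \eqref{eq:aug} remain valid. Inequality \eqref{eq:sec} now follows from Assumption~\ref{as:sec} alone, and the finitely many strict inequalities \eqref{eq:lmi} persist for small $\delta$. The proof of Lemma~\ref{lem:energy} therefore applies unchanged and gives $\sum_k\Ex\|\eta^\delta(k)\|^2<\infty$. As $\eta$ is a fixed linear image of $\eta^\delta$, we get $\Ex\|\eta(k)\|^2\to0$.
\end{proof}

The main result is the corrected form of \cite[Theorem~2]{ZC}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:sec} and~\ref{as:inc} hold, and let $\gamma>0$ and the gains $K_{i,o}$ be given. Suppose that there are $P_{1i,o}>0$, $Z>0$ and nonnegative multipliers satisfying \eqref{eq:lmi} and
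\begin{equation}\label{eq:out}
\begin{pmatrix}P_{i,o}&\tilde M^T\\ *&\gamma^2I\end{pmatrix}>0\qquad\text{for all }c\in\mathcal C .
\end{equation}
Then, whatever the unknown transition probabilities are, \eqref{eq:aug} is asymptotically stable in the mean square and has $L_2$-$L_\infty$ performance $\gamma$.
\end{theorem}

\begin{proof}
If $W\equiv0$, the right side of \eqref{eq:energy} does not depend on $T$. Thus $\sum_k\Ex\|\eta(k)\|^2$ converges and its terms tend to zero.

Evaluating \eqref{eq:out} at $(\eta(T);-\gamma^{-2}\tilde z(T))$ gives $\|\tilde z(T)\|^2\le\gamma^2V(T)$. For zero initial data, \eqref{eq:energy} then yields
\[
\sup_T\Ex\|\tilde z(T)\|^2\le(1-\varepsilon)\gamma^2\sum_{k=0}^\infty\|W(k)\|^2,
\]
which implies the strict inequality \eqref{eq:perf} for nonzero $W$.
\end{proof}

In the design form, the gains are unknowns and are not multiplied by the matrices $P_{i,o}$. Introduce matrices $X_{i,o}$. To the first matrix in \eqref{eq:ups} attach
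\[
\hat\Upsilon=\pK\diag\{X_{j,o_j}\}_{j\in\SK},\qquad L=(\sqrt{\pi_{ij}}\,I)_{j\in\SK}\quad(\text{a block column}),
\]
and to $P_{j,o_j}$, $j\in\SU$, attach $\hat\Upsilon=X_{j,o_j}$ and $L=I$.

\begin{theorem}\label{th:design}
Let Assumptions~\ref{as:sec} and~\ref{as:inc} hold and let $\gamma>0$. Suppose that $P_{1i,o}>0$, $X_{i,o}$, $Z>0$, $K_{i,o}$ and nonnegative multipliers satisfy \eqref{eq:out}, $P_{i,o}X_{i,o}=I$ for all $i,o$, and
\begin{equation}\label{eq:design}
\begin{pmatrix}-\hat\Upsilon&LG\\ *&\Omega\end{pmatrix}<0
\end{equation}
for all $c\in\mathcal C$ and all attached pairs $(\hat\Upsilon,L)$. Then the conclusions of Theorem~\ref{th:main} hold for the gains $K_{i,o}$.
\end{theorem}

\begin{proof}
In both cases $L^T\hat\Upsilon^{-1}L=\Upsilon>0$, so $R=\diag\{\hat\Upsilon^{-1}L,I\}$ has full column rank. Multiplying \eqref{eq:design} by $R^T$ on the left and by $R$ on the right gives \eqref{eq:lmi}.
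\end{proof}

\begin{remark}\label{rem:index}
Our $P_{j,o_j}$ is written $P_{j,o(k+1)}$ in \cite{ZC}, with no quantifier on $o(k+1)$. For equation (16) there to be an expectation over the next mode, $o(k+1)$ has to mean $o_j$ in the $j$th term. Imposing \eqref{eq:lmi} only for $o_1=\dots=o_N$ is not enough in general (Example~\ref{ex:node}). It is enough if $E_j$ and $D_{2j}$ do not depend on $j$, since no other configurations then occur. It is also enough if $P_{j,o}$ does not depend on $o$, or if each row has at most one known probability, since other configurations then add no new inequality.
\end{remark}

\begin{remark}\label{rem:print}
Expanding \eqref{eq:omega} gives the matrix $\tilde\Omega_{2i,o(k)}$ of \cite{ZC}, with $F_3=(\tilde F_1^T\tilde F_2+\tilde F_2^T\tilde F_1)/2$ and $F_4=(\tilde F_1+\tilde F_2)^T/2$. The remaining differences from the printed formulas are as follows.

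(a) We correct two misprints. In $F_3$, the printed $F_1F_2^T$ stands for $F_2^TF_1$. In $\Upsilon$, the printed $\diag\{-P_{1j},P_{1j}\}$ stands for $\diag\{P_{1j},P_{1j}\}$, since the inequality is otherwise infeasible.

(b) The second block of $\bar f$ is a copy of $f(x)$ in \cite{ZC}. Both $\bar B$ and $\bar C$ annihilate this block, so our choice changes no trajectory.

(c) The cross block $-\check E^T\nu\hat D$ of $\Omega$ has a plus sign in \cite{ZC}. This does not affect feasibility. Negating the second half of each of the six vector blocks in \eqref{eq:lmi} reverses that sign, replaces $Z$ by $JZJ$ with $J=\diag\{I,-I\}$, and changes nothing else.
\end{remark}

\section{Numerical Examples}\label{sec:ex}

The following examples show that neither correction can be omitted. Both have $m=n$, $F_l'=F_l$ and $\tau(k)\equiv1$, so $h=1$. All transition probabilities are known, and system matrices that are not listed are zero. By completing the square, \eqref{eq:out} is equivalent to $\tilde M^T\tilde M<\gamma^2P_{i,o}$, and each inequality in \eqref{eq:lmi} is equivalent to negative definiteness of
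\[
q(\xi)=\|G\xi\|_\Upsilon^2+\xi^T\Omega\xi .
\]

\begin{example}[Theorem~\ref{th:main} fails without Assumption~\ref{as:inc}]\label{ex:sector}
Take $n=1$, one node, and three modes visited in the cycle $1\to2\to3\to1$. Let $f$ be any function with $|f(x)|\le|x|$, $f(1)=1$ and $f(2)=-2$. Assumption~\ref{as:sec} holds with $F_1=-1$ and $F_2=1$. Let
\[
D_{11}=1,\qquad A_2=1,\qquad E_2=\tfrac12,\qquad B_3=1,\qquad M_i=1,\qquad K_{i,1}=(4;1).
\]
Choose $\gamma=2$, $Z=0.05I$, $\rho_2=0.01$ and $P_{i,1}=p_iI$ with $(p_1,p_2,p_3)=(0.3,0.9,0.5)$. In modes $1,2,3$ take $\rho_1=0.1,\,0.1,\,0.4$, respectively. Then \eqref{eq:out} holds because $4p_i>1$. Since $\nu=0$ and $s(a,b)=\|b\|^2-\|a\|^2$,
\[
q(\xi)=\|G\xi\|_\Upsilon^2-\beta_i\|\eta\|^2-0.04\|\eta_\tau\|^2-\rho_1\|\tilde f\|^2-0.01\|\tilde f_\tau\|^2-\|W\|^2,
\]
with $(\beta_1,\beta_2,\beta_3)=(0.15,0.75,0.05)$. In the three modes, the first term is at most $0.9\|W\|^2$, $0.625\|\eta\|^2$ and $0.3\|\tilde f\|^2$, respectively. Hence \eqref{eq:lmi} holds.

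Start from zero with $r_0=1$, and let $\omega(0)=1$ be the only nonzero disturbance value. At times $1,2,3$ the state $x$ equals $1,1,1$, while the first entry of $\hat x$ equals $0,2,-2$. Therefore
\[
\|\tilde z(3)\|^2=9>8=\gamma^2\sum_k\|W(k)\|^2 .
\]
\end{example}

\begin{example}[A common next node does not ensure stability]\label{ex:node}
Take $n=2$, two scalar nodes with $Q_1=Q_2=1$, $f=0$ and $F_1=F_2=0$. Both assumptions hold. Let $\pi_{13}=\pi_{23}=1$ and $\pi_{31}=\pi_{32}=\frac12$. With $u_1,u_2$ the standard basis of $\R^2$, let
\[
A_1=A_2=\tfrac12I,\quad A_3=I,\quad E_j=0.1\,u_ju_1^T\ \ (j=1,2),\quad M_i=I,\quad K_{i,o}=(-5u_1u_o^T;\,I).
\]
Then $\bar A-K\bar E=\diag\{H,0\}$, where $H=\diag\{1,\frac12\}$ if $i=o$, and $H=A_i$ otherwise. Choose $\gamma=2$, $Z=0.1I$, all multipliers equal to $1$, and $P_{1i,o}=\diag\{p_{io}I,2I\}$ with
\[
p_{11}=p_{22}=4,\qquad p_{12}=p_{21}=1,\qquad p_{31}=p_{32}=3 .
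\]
Condition \eqref{eq:out} holds because $4p_{io}>1$.

Suppose that $o_1=o_2=o_3$. Then $\Upsilon=I_2\otimes\diag\{p^+I,2I\}$, with $p^+=3$ for $i\le2$ and $p^+=\frac52$ for $i=3$. In every case
\[
p^+\|A_i\|^2\le p^+\|H\|^2\le p_{io}-\tfrac14 .
\]
Write $\eta=(x;b;e)$ and $y=E_ix$. Since $\nu=I-2\Phi_o$ is orthogonal, the held output and the protocol term contribute to $q$ the amount
\[
2y_o^2-2b_o^2-(y-b)^T\nu(y-b)=4y_o^2-\|b-\nu y\|^2\le5\|y\|^2-\tfrac12\|b\|^2 .
\]
As $5\|y\|^2\le0.05\|x\|^2$, we obtain
\[
q(\xi)\le-0.2\|x\|^2-0.5\|b\|^2-0.25\|e\|^2+0.1\|\eta\|^2-0.1\|\eta_\tau\|^2-\|(\tilde f;\tilde f_\tau;W)\|^2\le-0.1\|\xi\|^2 .
\]
Thus the inequality in \eqref{eq:lmi} holds for every configuration with a common next node.

Now start from $r_0=3$, $x(0)=u_1$, $\bar y(-1)=0$ and $\hat x(0)=0$. The first entry of $x(k)$ never vanishes, and $\bar y(0)=0$. At an odd time, in mode $j$, only the $j$th entry of $d(k)$ is nonzero, so node $j$ transmits. At the following even time $y=0$, so the same node transmits and resets $\bar y$ to zero. By induction, $o(k)=r_k$ at all odd times. Hence $Hu_1=u_1$ at every step, and $e(k)=(u_1;0)$ for all $k$. The system is not asymptotically stable in the mean square.

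In contrast, take $K_{i,o}=(0;I)$ and change $p_{11}$ and $p_{22}$ to $1$. The same estimates, now with $p^+=1$ for $i=3$, verify \eqref{eq:lmi} for all configurations. Theorem~\ref{th:main} therefore applies to this estimator.
\end{example}

\section{Conclusions}

The estimation criterion of \cite{ZC} follows from a one-step quadratic inequality and the fact that the delay reads each past state at most $1+\tau-\bar\tau$ times. The inequalities must let the next node depend on the next mode. With this provision, stability holds under the original sector condition, and the performance bound and the design form hold once that condition is also imposed on increments.

\end{document}
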